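# A Short Convergence Proof for the Generalized ADMM with Optimal Indefinite Proximal Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Wu and Cai proved that the linearized generalized alternating direction method of multipliers (ADMM) with relaxation factor $1+r\in(0,2)$ converges, with an ergodic $O(1/t)$ rate, when its proximal parameter $\tau$ lies in $(\frac{3+r}{4},1)$. They also showed that the lower bound cannot be reduced. We give a short, self-contained proof of these results for two-block convex programs that have a saddle point and whose subproblems are always solvable. The idea is to measure the constraint residual halfway between two consecutive iterates. The remaining cross term then telescopes by monotonicity, so neither a prediction-correction framework nor a tuned Young inequality is needed. The rate is obtained with its original constant, and no rank assumption is used.

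**Keywords.** Generalized ADMM, convex programming, indefinite proximal term, midpoint residual, convergence rate, optimal bound.

## 1 Introduction

The subject of this paper is the two-block convex program

$$\min\{\theta_1(x)+\theta_2(y)\mid Ax+By=b,\ x\in\mathcal X,\ y\in\mathcal Y\}.\tag{1.1}$$

Its data are convex functions $\theta_i:\mathbb R^{n_i}\to\mathbb R$, nonempty closed convex sets $\mathcal X\subset\mathbb R^{n_1}$ and $\mathcal Y\subset\mathbb R^{n_2}$, matrices $A\in\mathbb R^{m\times n_1}$ and $B\in\mathbb R^{m\times n_2}$, and a vector $b\in\mathbb R^m$.

Standard methods for (1.1) are the ADMM [7, 9] and its relaxed form, the generalized ADMM [5, 6]. Fix $\beta>0$, $r\in(-1,1)$ and a symmetric matrix $D_0$. With a proximal term in the second block, the generalized ADMM starts from an arbitrary $(y^0,\lambda^0)$ and computes

$$x^{k+1}\in\arg\min_{x\in\mathcal X}\Big\{\theta_1(x)-\langle\lambda^k,Ax\rangle+\tfrac\beta2\|Ax+By^k-b\|^2\Big\},\tag{1.2a}$$

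$$\lambda^{k+\frac12}=\lambda^k-r\beta(Ax^{k+1}+By^k-b),\tag{1.2b}$$

$$y^{k+1}=\arg\min_{y\in\mathcal Y}\Big\{\theta_2(y)-\langle\lambda^{k+\frac12},By\rangle+\tfrac\beta2\|Ax^{k+1}+By-b\|^2+\tfrac12\|y-y^k\|_{D_0}^2\Big\},\tag{1.2c}$$

$$\lambda^{k+1}=\lambda^{k+\frac12}-\beta(Ax^{k+1}+By^{k+1}-b).\tag{1.2d}$$

The case of main interest is

$$D_0=\tau\rho I-\beta B^TB,\qquad \rho>\beta\|B^TB\|,\quad\tau>0,\tag{1.3}$$

which turns (1.2c) into a proximal step of length $1/(\tau\rho)$. Reducing $\tau$ lengthens the step, but for $\tau<1$ the matrix $D_0$ may be indefinite.

Indefinite proximal terms were studied by Li, Sun and Toh [13]. For (1.3) with $r=0$, He, Ma and Yuan [10] identified $3/4$ as the optimal lower bound for $\tau$. For general $r$, Gao and Ma [8] obtained the sufficient bound $\frac{r^2-r+4}{r^2-2r+5}$. Jiang, Wu and Cai [12] then found the optimal one. Their result, stated for $B$ of full column rank, has three parts:

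1. For $\tau\in(\frac{3+r}4,1)$, the sequence $(y^k,\lambda^k)$ converges to the $(y,\lambda)$-part of a saddle point [12, Theorem 4.3].
2. In the same range, the averaged iterates satisfy an explicit $O(1/t)$ bound [12, Theorem 4.4].
3. For $\tau\in(0,\frac{3+r}4)$, convergence can fail [12, Section 5].

The proof in [12] builds on [10]. It rewrites (1.2) as a prediction-correction method with four block matrices and passes through nine intermediate statements. Its central step bounds one cross term in two ways, by monotonicity and by a Young inequality with two free parameters. The two bounds are added, and the parameters are tuned to $\tau$ and $r$.

For $r=0$, the bound corresponds to the step-size constant $4/3$ of the Chambolle–Pock method, which was analyzed in [1, 14, 15]. Those analyses concern primal-dual schemes rather than (1.2) with general $r$. The one in [1] uses a Lyapunov function found with computer assistance and several completions of squares. Weighted combinations of two cross-term bounds also remain in use in recent work [4, Section 5.3.2].

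Our contribution is a shorter proof of all three parts. We express the iteration through the *midpoint residual*

$$s^k=Ax^{k+1}+B\,\frac{y^k+y^{k+1}}2-b.$$

In this variable, the usual one-step estimate has two positive definite terms throughout the optimal range, and one cross term (Lemma 3.1). Monotonicity bounds that cross term by a telescoping difference with no remainder (Lemma 3.2). The second bound, its parameters and the balancing of coefficients therefore disappear. The argument works for any $B$ and any symmetric $D_0$ with $D_0+\frac{1-r}4\beta B^TB\succ0$.

Several ingredients come from earlier work. One-step estimates of this type and the comparison of consecutive $y$-subproblems are standard; see [2, Appendix A] and [6, 11]. The potential function we arrive at is that of [12], and the test problem in Section 5 extends the scalar example of [10, 12]. For $r=0$, a multiple of $\|s^k\|^2$ appears, in primal-dual variables, as one of the completed squares in [1, Lemma 4]. Matrix forms of the condition for $r=0$ are studied in [15]. What we claim as new is the short derivation for all $r\in(-1,1)$.

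Section 2 fixes the notation and assumptions. Section 3 proves the two lemmas, and Section 4 deduces convergence and the rate. Section 5 treats optimality, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notation and an elementary inequality

For a symmetric matrix $K$, definite or not, we write $\|a\|_K^2=\langle a,Ka\rangle$. The relations $K\succeq0$ and $K\succ0$ mean that $K$ is positive semidefinite and positive definite, respectively.

**Lemma 2.1.** *If $K$ and $N$ are symmetric and $-N\preceq K\preceq N$, then $2\langle Ka,a'\rangle\le\|a\|_N^2+\|a'\|_N^2$ for all $a,a'$.*

*Proof.* We have

$$4\langle Ka,a'\rangle=\|a+a'\|_K^2-\|a-a'\|_K^2\le\|a+a'\|_N^2+\|a-a'\|_N^2=2\|a\|_N^2+2\|a'\|_N^2.\qquad\square$$

### 2.2 Variational inequality form of (1.1)

Following [12], put $u=(x,y)$, $v=(y,\lambda)$, $w=(x,y,\lambda)$, $\Omega=\mathcal X\times\mathcal Y\times\mathbb R^m$, and

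$$\theta(u)=\theta_1(x)+\theta_2(y),\qquad F(w)=(-A^T\lambda,\ -B^T\lambda,\ Ax+By-b).$$

A point $w^*\in\Omega$ is a saddle point of the Lagrangian $\theta(u)-\langle\lambda,Ax+By-b\rangle$ exactly when

$$\theta_1(x^*)-\theta_1(x)\le\langle\lambda^*,A(x^*-x)\rangle\quad\forall x\in\mathcal X,\tag{2.1a}$$

$$\theta_2(y^*)-\theta_2(y)\le\langle\lambda^*,B(y^*-y)\rangle\quad\forall y\in\mathcal Y,\tag{2.1b}$$

$$Ax^*+By^*=b.\tag{2.1c}$$

Let $\Omega^*$ be the set of saddle points and $\mathcal V^*=\{v^*\mid w^*\in\Omega^*\}$. Accuracy is measured by the gap

$$\mathcal G(\tilde w,w)=\theta(\tilde u)-\theta(u)+\langle\tilde w-w,F(w)\rangle .$$

It is convex in $\tilde w$, and (2.1) gives $\mathcal G(\tilde w,w^*)\ge0$ for $\tilde w\in\Omega$ and $w^*\in\Omega^*$. The linear part of $F$ is skew-symmetric, so $F(w)$ may be replaced by $F(\tilde w)$:

$$\mathcal G(\tilde w,w)=\theta(\tilde u)-\theta(u)-\langle\tilde\lambda,A(\tilde x-x)+B(\tilde y-y)\rangle+\langle\tilde\lambda-\lambda,A\tilde x+B\tilde y-b\rangle.\tag{2.2}$$

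Two assumptions are in force throughout.

* **(A1)** The set $\Omega^*$ is nonempty.
* **(A2)** Subproblem (1.2a) has a solution for every value of $(y^k,\lambda^k)$.

Assumption (A1) is used in [12, Section 2.2]. Assumption (A2) makes precise the standing hypothesis of [12] that the $x$-subproblem can be solved; see Remark 4.3.

## 3 Indefinite proximal generalized ADMM

The matrices that act on $y$ in our analysis all belong to one nondecreasing family. Set

$$D_\gamma=D_0+\gamma\beta B^TB\quad(\gamma\ge0),\qquad\kappa=\frac{1-r}4\in\Big(0,\frac12\Big).\tag{3.1}$$

We always suppose that $D_1\succ0$, so that (1.2c) is strongly convex and has a unique solution. For the choice (1.3) this is automatic, since $D_1=\tau\rho I$. Where stated, we also use a number $c$ such that

$$0\le c\le\kappa\qquad\text{and}\qquad D_c\succeq0.\tag{3.2}$$

The value $c=\kappa$ suffices for convergence and for an $O(1/t)$ rate. Smaller values are allowed only to recover the exact constant of [12].

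The setting of [12] is (1.3) with $\tau\in(\frac{3+r}4,1)$. There we put $D=\rho I-\beta B^TB\succ0$ and obtain

$$c=1-\tau\in(0,\kappa),\qquad D_\kappa\succeq D_c=\tau D\succ0,\qquad D_{2c}=\tau D+(1-\tau)\beta B^TB.\tag{3.3}$$

### 3.1 A midpoint reformulation

For $k\ge0$ define

$$d^k=y^{k+1}-y^k,\qquad s^k=Ax^{k+1}+B\,\frac{y^k+y^{k+1}}2-b,$$

$$\tilde\lambda^k=\lambda^k-\beta(Ax^{k+1}+By^k-b),\qquad\tilde w^k=(x^{k+1},y^{k+1},\tilde\lambda^k)\in\Omega.$$

The residuals in (1.2b) and (1.2d) are $s^k-\frac12Bd^k$ and $s^k+\frac12Bd^k$. Hence

$$\tilde\lambda^k=\lambda^k-\beta s^k+\tfrac12\beta Bd^k,\qquad\lambda^{k+1}=\lambda^k-(1+r)\beta s^k-2\kappa\beta Bd^k.\tag{3.4}$$

The first-order optimality conditions of (1.2a) and (1.2c) read

$$\theta_1(x^{k+1})-\theta_1(x)\le\langle\tilde\lambda^k,A(x^{k+1}-x)\rangle\quad\forall x\in\mathcal X,\tag{3.5}$$

$$\theta_2(y^{k+1})-\theta_2(y)\le\langle B^T\lambda^{k+1}-D_0d^k,\ y^{k+1}-y\rangle\quad\forall y\in\mathcal Y.\tag{3.6}$$

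### 3.2 Basic properties

Define the symmetric matrix $H$ by

$$\|v\|_H^2=\frac1{(1+r)\beta}\|\lambda-r\beta By\|^2+\|y\|_{D_{4\kappa}}^2.\tag{3.7}$$

Since $D_{4\kappa}\succeq D_\kappa$, we have $H\succeq0$ when $D_\kappa\succeq0$, and $H\succ0$ when $D_\kappa\succ0$. Under (1.3), expanding the square gives the matrix in [12, (3.10)].

**Lemma 3.1.** *For every $k\ge0$ and $w\in\Omega$, the iterates of (1.2) satisfy*

$$2\mathcal G(\tilde w^k,w)+\|d^k\|_{D_\kappa}^2+4\kappa\beta\|s^k\|^2\le\|v^k-v\|_H^2-\|v^{k+1}-v\|_H^2+4\kappa\beta\langle s^k,Bd^k\rangle.\tag{3.8}$$

*Proof.* Write $d=d^k$ and $s=s^k$, and let

$$p=s+\tfrac12Bd=Ax^{k+1}+By^{k+1}-b,\qquad\mu^j=\lambda^j-\lambda-r\beta B(y^j-y).$$

By (3.4),

$$\tilde\lambda^k-\lambda^{k+1}=r\beta p+4\kappa\beta Bd,\qquad\mu^k-\mu^{k+1}=(1+r)\beta p.\tag{3.9}$$

Insert (3.5) and (3.6) into (2.2), and then use (3.9):

$$\begin{aligned}
\mathcal G(\tilde w^k,w)&\le\langle\tilde\lambda^k-\lambda,p\rangle-\langle B^T(\tilde\lambda^k-\lambda^{k+1})+D_0d,\ y^{k+1}-y\rangle\\
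&=\langle\mu^{k+1}+r\beta p+4\kappa\beta Bd,\ p\rangle-\langle D_{4\kappa}d,\ y^{k+1}-y\rangle\\
&=\tfrac12\langle\mu^k+\mu^{k+1},p\rangle-2\kappa\beta\langle p-2Bd,p\rangle-\langle D_{4\kappa}d,\ y^{k+1}-y\rangle.
\end{aligned}$$

The three inner products in the last line are given by

$$\begin{aligned}
\langle\mu^k+\mu^{k+1},p\rangle&=\frac{\|\mu^k\|^2-\|\mu^{k+1}\|^2}{(1+r)\beta},\\
\langle p-2Bd,p\rangle&=\|s\|^2-\langle s,Bd\rangle-\tfrac34\|Bd\|^2,\\
2\langle D_{4\kappa}d,\ y^{k+1}-y\rangle&=\|y^{k+1}-y\|_{D_{4\kappa}}^2-\|y^k-y\|_{D_{4\kappa}}^2+\|d\|_{D_{4\kappa}}^2.
\end{aligned}$$

Now (3.8) follows from (3.7) and $\|d\|_{D_{4\kappa}}^2-3\kappa\beta\|Bd\|^2=\|d\|_{D_\kappa}^2$. $\square$

It remains to bound the cross term in (3.8).

**Lemma 3.2.** *If $c$ satisfies (3.2), then for every $k\ge1$,*

$$2(1+r)\beta\langle s^k,Bd^k\rangle\le\|d^{k-1}\|_{D_{2c}}^2-\|d^k\|_{D_{2c}}^2.\tag{3.10}$$

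*Proof.* Add (3.6) at index $k$ with $y=y^k$ to (3.6) at index $k-1$ with $y=y^{k+1}$. This gives

$$0\le\langle B^T(\lambda^{k+1}-\lambda^k)-D_0d^k+D_0d^{k-1},\ d^k\rangle.$$

By (3.4), this is the same as

$$(1+r)\beta\langle s^k,Bd^k\rangle\le\langle D_0d^{k-1},d^k\rangle-\|d^k\|_{D_{2\kappa}}^2.$$

Both $D_{2c}-D_0=2c\beta B^TB$ and $D_{2c}+D_0=2D_c$ are positive semidefinite. Lemma 2.1 therefore gives

$$2\langle D_0d^{k-1},d^k\rangle\le\|d^{k-1}\|_{D_{2c}}^2+\|d^k\|_{D_{2c}}^2.$$

Since $D_{2\kappa}\succeq D_{2c}$, we obtain (3.10). $\square$

## 4 Convergence analysis

### 4.1 Global convergence

For $k\ge1$ put

$$E_k(v)=\|v^k-v\|_H^2+\frac{2\kappa}{1+r}\|d^{k-1}\|_{D_{2c}}^2.$$

Substituting (3.10) into (3.8) gives the inequality behind both theorems of this section.

**Corollary 4.1.** *If $c$ satisfies (3.2), then for all $k\ge1$ and $w\in\Omega$ we have $E_k(v)\ge0$ and*

$$2\mathcal G(\tilde w^k,w)+\|d^k\|_{D_\kappa}^2+4\kappa\beta\|s^k\|^2\le E_k(v)-E_{k+1}(v).\tag{4.1}$$

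**Theorem 4.2.** *Assume (A1), (A2) and $D_\kappa\succ0$. Then the sequence $\{v^k\}$ generated by (1.2) converges to a point of $\mathcal V^*$. In particular, this holds for (1.3) with $\tau\in(\frac{3+r}4,1)$.*

*Proof.* Take $c=\kappa$. For any $w^*\in\Omega^*$ we have $\mathcal G(\tilde w^k,w^*)\ge0$. Thus (4.1) shows that $E_k(v^*)$ is nonincreasing and, after summation, that $d^k\to0$ and $s^k\to0$.

Since $H\succ0$, the sequence $\{v^k\}$ is bounded. Choose a subsequence $v^{k_j}\to v^\infty\in\mathcal Y\times\mathbb R^m$. By (3.4) and the definitions of $d^k$ and $s^k$,

$$v^{k_j+1}\to v^\infty,\qquad\tilde\lambda^{k_j}\to\lambda^\infty,\qquad Ax^{k_j+1}\to b-By^\infty.$$

As $\theta_2$ is continuous, passing to the limit in (3.6) gives (2.1b) at $v^\infty$.

By (A2), subproblem (1.2a) with data $v^\infty$ has a solution $x^\infty$. With $e=Ax^\infty+By^\infty-b$, its optimality condition is

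$$\theta_1(x^\infty)-\theta_1(x)\le\langle\lambda^\infty-\beta e,A(x^\infty-x)\rangle\quad\forall x\in\mathcal X.\tag{4.2}$$

Adding (4.2) with $x=x^{k_j+1}$ to (3.5) at index $k_j$ with $x=x^\infty$ yields

$$0\le\langle\lambda^\infty-\beta e-\tilde\lambda^{k_j},\ Ax^\infty-Ax^{k_j+1}\rangle\longrightarrow-\beta\|e\|^2.$$

Hence $e=0$, which is (2.1c), and (4.2) becomes (2.1a). So $v^\infty\in\mathcal V^*$.

It follows that $E_k(v^\infty)$ is nonincreasing. It tends to zero along $\{k_j\}$, and hence along the whole sequence. Since $H\succ0$, we conclude that $v^k\to v^\infty$. The last assertion follows from (3.3). $\square$

**Remark 4.3.** The solvability of ADMM subproblems needs some care [3]. In Theorem 4.2, as in [12, Theorem 4.3], solvability along a single trajectory would not suffice. To see this, take

$$\theta\equiv0,\quad\mathcal X=\{x\in\mathbb R^2\mid x_1>0,\ x_1x_2\ge1\},\quad\mathcal Y=\mathbb R,\quad Ax=x_1,\quad B=\beta=1,\quad b=0,$$

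with $r=\frac12$, $\tau=0.88$ and $\tau\rho=0.9$. Saddle points exist, and $v^k=18^{-k}(10,17)$ with $x_1^{k+1}=7\cdot18^{-k}$ satisfies (1.2). However, no feasible point has $y=0$.

### 4.2 Convergence rate

**Theorem 4.4.** *Let the iterates be generated by (1.2), and let $c$ satisfy (3.2). For $t\ge1$ put $\tilde w_t=\frac1t\sum_{k=1}^t\tilde w^k$. Then*

$$\theta(\tilde u_t)-\theta(u)+\langle\tilde w_t-w,F(w)\rangle\le\frac{E_1(v)}{2t}\qquad\forall w\in\Omega.\tag{4.3}$$

*In particular, for (1.3) with $\tau\in(\frac{3+r}4,1)$, the bound holds with*

$$E_1(v)=\|v-v^1\|_H^2+\frac{1-r}{1+r}\Big(\frac\tau2\|y^0-y^1\|_D^2+\frac{1-\tau}2\beta\|B(y^0-y^1)\|^2\Big).\tag{4.4}$$

*Proof.* Since $D_\kappa\succeq D_c\succeq0$, the two squares on the left of (4.1) may be dropped. Convexity of $\mathcal G(\cdot,w)$ then gives

$$2t\,\mathcal G(\tilde w_t,w)\le2\sum_{k=1}^t\mathcal G(\tilde w^k,w)\le E_1(v)-E_{t+1}(v)\le E_1(v).$$

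This is (4.3), and (4.4) follows from (3.3). $\square$

The bound (4.3)–(4.4) is exactly that of [12, Theorem 4.4]. Under the hypotheses of Theorem 4.2, the $(y,\lambda)$-part of $\tilde w_t$ is bounded in $t$. The accuracy measure used in [12] therefore satisfies

$$\sup\{\mathcal G(\tilde w_t,w)\mid w\in\Omega,\ \|w-\tilde w_t\|\le1\}=O(1/t).$$

## 5 Optimality of $\tau$

The family $D_\gamma$ also shows why the bound cannot be improved. Given $B$, consider

$$\min\{0\mid 0\cdot x+By=0,\ x\in\{0\},\ y\in\mathbb R^{n_2}\},\tag{5.1}$$

which satisfies (A1) and (A2). For $B=1$ this is the example of [10, 12].

**Theorem 5.1.** *Suppose that $D_1\succ0$ and that $D_\kappa$ is not positive definite. Then there is a starting point from which the sequence $\{y^k\}$ generated by (1.2) for (5.1) does not converge.*

*Proof.* For (5.1), the iteration is equivalent to

$$\lambda^{k+1}=\lambda^k-\beta B(y^{k+1}+ry^k),\qquad B^T\lambda^{k+1}=D_0(y^{k+1}-y^k).$$

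These equations determine $v^{k+1}$ uniquely because $D_1\succ0$. For $\zeta\le-1$, substitution shows that $v^k=\zeta^kv^0$ solves them provided that

$$\lambda^0=-\beta\,\frac{\zeta+r}{\zeta-1}\,By^0\qquad\text{and}\qquad D_{\gamma(\zeta)}\,y^0=0,\qquad\text{where }\gamma(\zeta)=\frac{\zeta(\zeta+r)}{(\zeta-1)^2}.$$

Now $\gamma(-1)=\kappa$, and $\gamma(\zeta)\to1$ as $\zeta\to-\infty$. The smallest eigenvalue of $D_{\gamma(\zeta)}$ is therefore nonpositive at $\zeta=-1$ and positive for large $-\zeta$. By continuity, it vanishes at some $\zeta\le-1$. For a nonzero $y^0$ in the corresponding kernel, $y^k=\zeta^ky^0$ does not converge. $\square$

For the choice (1.3) we have $D_\kappa=\tau\rho I-\frac{3+r}4\beta B^TB$. Fix $B$, $\beta$ and $r$. By Theorems 4.2 and 5.1, $\{v^k\}$ converges for all starting points and all problems satisfying (A1) and (A2) if and only if

$$\tau\rho>\frac{3+r}4\,\beta\|B^TB\|.$$

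If $B\ne0$ and $0<\tau<\frac{3+r}4$, this inequality fails for every $\rho>\beta\|B^TB\|$ close enough to $\beta\|B^TB\|$. Hence the lower bound $\frac{3+r}4$ for $\tau$ is optimal.

## 6 Conclusions

We have reproved the convergence theorem, the ergodic bound and the optimality statement of Jiang, Wu and Cai, assuming a saddle point and solvable subproblems but no rank condition. With the residual taken at the midpoint, the descent inequality is the sum of a one-step estimate and a monotonicity inequality. The single matrix $D_0+\frac{1-r}4\beta B^TB$ governs the whole argument: it supplies the decrease in Lemma 3.1, makes the cross term telescope in Lemma 3.2, and produces an orbit of period two in Theorem 5.1 when it is singular.
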